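\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Xord}[1]{X_{\mathrm{ord}}^{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\width}{wd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tw}{tw}

\title{Tree-Width and Binarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

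\maketitle

\begin{abstract}
  We study the convex hull of the solutions of a system $Az=b$ after each bounded integer variable has been replaced by a sum of ordered binary variables.
  Ermel and Walter showed that a parity constraint on such variables has an extended formulation of linear size.
  We determine the size that is needed for every system of linear equations or congruences.
  If $A$ is fixed and the variables have range $R$, then the worst-case extension complexity is $\Theta(R^w)$, where $w$ is the tree-width of the dual of the column matroid of $A$.
  Thus dynamic programming is optimal up to a constant factor for every single matrix.
  For equations, this remains true if a small fixed additive error is allowed.
  The exponent is $2$ for one equation in at least three variables, it is $\min(k-d,d+1)$ for $d$ generic equations in $k$ variables, and it is the tree-width of the graph for the cycle constraints of periodic scheduling.
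\end{abstract}

\section{Introduction}
\label{SectionIntroduction}

An integer variable $z\in\{0,1,\dotsc,r\}$ is \emph{binarized} by writing it as $z=x_1+\dotsb+x_r$ with binary variables that obey $x_1\geq\dotsb\geq x_r$.
We write $\Xord{r}$ for the set of these ordered binary vectors.
Roy~\cite{Roy} and Bonami and Margot~\cite{BonamiM} used this reformulation to generate cutting planes.
Dash, G\"unl\"uk and Hildebrand~\cite{DashGH} showed that it belongs to a class of binarizations with the strongest split closure; see also~\cite{AprileCD}.

Ermel and Walter~\cite{ErmelW} considered $k$ binarized variables whose sum is even.
They gave a flow formulation of linear size for the convex hull, extending one by Carr and Konjevod~\cite{CarrK}, and they found its outer description by gluing polytopes along single coordinates.
So a parity constraint stays cheap under binarization.
We ask how expensive other constraints become, and whether one can ever do better than gluing together small pieces.

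For $x=(x^{(1)},\dotsc,x^{(k)})$ let $z(x)$ be the vector with entries $z_i(x):=\sum_j x^{(i)}_j$.
Given $A\in\Z^{d\times k}$, $b\in\Z^d$ and $r\in\N^k$, we define the \emph{binarized hull}
\begin{gather*}
  P^r_{A,b}:=\conv\{x\in\Xord{r_1}\times\dotsb\times\Xord{r_k}\mid Az(x)=b\}.
\end{gather*}
Linear optimization over this polytope amounts to minimizing an arbitrary separable function $\sum_i g_i(z_i)$ over the integer solutions.
Its \emph{extension complexity} $\xc(P^r_{A,b})$ is the least number of inequalities in an extended formulation.
We fix $A$ and let the ranges grow.
For ranges of order $R$ the dimension is $O(R)$, while the number of vertices can be of order $R^{\dim\ker A}$.
We prove that the extension complexity is of order exactly $R^{w(A)}$, provided that some solution has distance of order $R$ from all variable bounds.
Here $w(A)$ is a matroid tree-width, which we define in Section~\ref{SectionExtendedFormulations}.

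\paragraph{Related work.}
The upper bound is a routine combination of known ideas.
Dynamic programs yield extended formulations~\cite{MartinRC}, and Cunningham and Geelen~\cite{CunninghamG} solved integer programs along decompositions of the column matroid.
The parameter $w(A)$ is known from the realization of linear codes on trees~\cite{Forney,Kashyap}.

Our contribution is the lower bound.
Fomin, Panolan, Ramanujan and Saurabh~\cite{FominPRS} bound the running time of integer programming in terms of matroid path-width, but they do so for a worst-case matrix and under a complexity hypothesis.
Unconditional bounds on extension complexity in terms of tree-width~\cite{AboulkerFHMS,FaenzaMP} concern binary variables and lose a constant factor in the exponent.
Such a loss also occurs in the general methods that lift lower bounds to arbitrary linear programs~\cite{ChanLRS,GoosLMWZ,KothariMR}, including the recent one of Pelleriti and Pokutta~\cite{PelleritiP1}.
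In our setting the exponent is the whole question.
A nearly tight polynomial bound was recently found for the spanning tree polytope~\cite{PelleritiP2}.
We know of no published result that determines the exponent of a binarized hull for any matrix with $w(A)\geq2$.

\paragraph{Outline.}
Section~\ref{SectionExtendedFormulations} introduces $w(A)$ and contains the upper bound.
The matching lower bound, which is our main result, is proved in Section~\ref{SectionLowerBound}.
In Section~\ref{SectionCongruences} we pass from equations to congruences, and in Section~\ref{SectionApplications} we evaluate the exponent for generic systems and for networks.
Section~\ref{SectionStrength} draws a conclusion for relaxations that convexify a few constraints at a time.

\section{Extended Formulations}
\label{SectionExtendedFormulations}

Throughout, $A\in\Z^{d\times k}$ is a matrix with $k\geq2$ and $D:=\dim\ker A\geq1$.
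We write $\|A\|$ for its largest absolute row sum, $A_i$ for its $i$-th column, and $A_F$ for the submatrix with columns in $F\subseteq[k]:=\{1,\dotsc,k\}$.
The complement of $F$ in $[k]$ is $\bar F$.
The \emph{width} of a partition of $[k]$ into three possibly empty sets is
\begin{gather}
  \label{EquationWidth}
  \width(F_1,F_2,F_3):=\sum_{j=1}^3\rk A_{F_j}-\rk A=D-\sum_{j=1}^3\dim\ker A_{F_j}.
\end{gather}
A set $F\subseteq[k]$ is \emph{$s$-decomposable} if $|F|\leq1$, or if it can be split into two nonempty $s$-decomposable sets $F_1,F_2$ with $\width(F_1,F_2,\bar F)\leq s$.
We let $w(A)$ be the least integer $s\geq1$ for which $[k]$ is $s$-decomposable.
This is the tree-width of the linear code $\ker A$.
By a result of Kashyap~\cite{Kashyap}, it equals the tree-width, in the sense of Hlin\v{e}n\'y and Whittle~\cite{HlinenyW}, of the dual of the column matroid of $A$.
This identification is used only for the networks in Section~\ref{SectionApplications}.

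\begin{theorem}
  \label{TheoremUpper}
  If $r_i\leq R$ for all $i\in[k]$, then $\xc(P^r_{A,b})\leq k(R+1)+(k-1)(2\|A\|R+1)^{w(A)}$ for every $b$.
\end{theorem}

\begin{proof}
  Fix a recursive splitting of $[k]$ into singletons in which all widths are at most $w(A)$.
  We attach a table to each set that occurs.
  The entries of the table of $\{i\}$ are the numbers $\ell\in\{0,\dotsc,r_i\}$, and the \emph{value} of $\ell$ is $\ell A_i$.
  If $F$ is split into $F_1$ and $F_2$, then its entries are the pairs $(a_1,a_2)=(A_{F_1}z_{F_1},A_{F_2}z_{F_2})$ that arise from integer solutions $0\leq z\leq r$ of $Az=b$.
  The value of such a pair is $a_1+a_2$.

  On $\ker A$, the linear map that produces these pairs has kernel $\ker A_{F_1}\oplus\ker A_{F_2}\oplus\ker A_{\bar F}$.
  By~\eqref{EquationWidth}, the pairs therefore lie in an affine space of dimension at most $w(A)$.
  They are determined by at most $w(A)$ of their coordinates, so there are at most $(2\|A\|R+1)^{w(A)}$ of them.

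  We introduce a nonnegative weight for each entry and let the weights in the table of $[k]$ sum to $1$.
  For each split, each $j\in\{1,2\}$ and each vector $a$, we require that the entries of $F$ with $a_j=a$ have the same total weight as the entries of $F_j$ with value $a$.
  Finally, $x^{(i)}_j$ is the total weight of the entries $\ell\geq j$ of $\{i\}$.

  Every solution $z$ gives feasible $0/1$-weights.
  Conversely, given feasible weights, draw an entry of $[k]$ at random according to them.
  Proceed downwards, drawing an entry of each child conditioned on the value prescribed by its parent.
  By induction, the entry drawn from each table is distributed according to the weights of that table.
  The entries of the singletons form a random solution $z$, and $x$ is the expectation of its binarization.
\end{proof}

\section{Lower Bound}
\label{SectionLowerBound}

Our lower bound also applies to relaxations.
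Functions $g_i:\{0,\dotsc,r_i\}\to[0,1]$ define the affine function
\begin{gather*}
  g(x):=\sum_{i=1}^k\Big(g_i(0)+\sum_{j=1}^{r_i}\big(g_i(j)-g_i(j-1)\big)x^{(i)}_j\Big),
\end{gather*}
which equals $\sum_ig_i(z_i(x))$ on ordered binary vectors.
We call $g$ a \emph{normalized objective}.
A polyhedron $Q\supseteq P^r_{A,b}$ has \emph{error at most $\varepsilon$} if, for every normalized objective, the infimum over $Q$ is at least the minimum over $P^r_{A,b}$ minus $\varepsilon$.

\begin{theorem}
  \label{TheoremLower}
  For every $A$ there are constants $c>0$ and $R_0$ such that the following holds for all $R\geq R_0$.
  Suppose that $Az=b$ has an integer solution $z^0$ with $R\leq z^0_i\leq r_i-R$ for all $i\in[k]$.
  Then every polyhedron $Q\supseteq P^r_{A,b}$ with error at most $\frac1{64k}$ satisfies $\xc(Q)\geq cR^{w(A)}$.

  In particular, $\xc(P^r_{A,b})=\Theta(R^{w(A)})$ for $r=2R\cdot\ones$ and $b=R\cdot A\ones$.
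\end{theorem}

The proof rests on four lemmas.
The first two turn the tree-width into a family of ``small'' sets of variables.
The third uses this family to build valid inequalities, together with a test function that is negatively correlated with their slacks.
The fourth shows that the test function is almost nonnegative on average on every large rectangle of the slack matrix.

Until the proof of the theorem we assume $w:=w(A)\geq2$.
We fix a matrix $B\in\Z^{k\times D}$ whose columns form a basis of $\ker A$, and we denote its rows by $B_i$.
Let $M_i:=A_iB_i\in\Z^{d\times D}$, and for $c\in\Q^k$ let
\begin{gather*}
  M(c):=\sum_{i=1}^kc_iM_i=A\diag(c)B.
\end{gather*}
Note that $\sum_iM_i=AB=0$.

\paragraph{Small sets.}
A subset of $[k]$ is \emph{small} if it is contained in a $(w-1)$-decomposable set.
The family $\cF$ of small sets is closed under taking subsets and contains all singletons.
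By the definition of $w$, it does not contain $[k]$.
The following lemma is a form of the duality theorem for matroid tree-width~\cite{AminiMNT}.
We include a proof, which uses the uncrossing argument of Robertson and Seymour~\cite{RobertsonS}.

\begin{lemma}
  \label{LemmaUnion}
  If $(F_1,F_2,F_3)$ is a partition of width less than $w$ and $F_1,F_2$ are small, then $F_1\cup F_2$ is small.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemmaUnion}]
  In this proof, decomposable means $(w-1)$-decomposable.
  The function $\lambda(F):=\rk A_F+\rk A_{\bar F}-\rk A$ is symmetric and submodular.
  For every ordering of the parts of a partition we have
  \begin{gather}
    \label{EquationWidthLambda}
    \width(H_1,H_2,H_3)=\lambda(H_1)+\dim(\im A_{H_2}\cap\im A_{H_3}).
  \end{gather}

  We first claim that a subset $H$ of a decomposable set $G$ is decomposable if $\lambda(H)\leq\lambda(H')$ holds for all $H\subseteq H'\subseteq G$.
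  We use induction on $|G|$, the case $|G|\leq1$ being clear.
  Let $G$ be split into $G_1,G_2$, and put $H_j:=H\cap G_j$.
  For $H_j\subseteq H'\subseteq G_j$, submodularity gives
  $\lambda(H')\geq\lambda(H_j)+\lambda(H\cup H')-\lambda(H)\geq\lambda(H_j)$.
  Hence $H_1$ and $H_2$ are decomposable.
  Since $\lambda(H)\leq\lambda(G)$, Equation~\eqref{EquationWidthLambda} yields $\width(\bar H,H_1,H_2)\leq\width(\bar G,G_1,G_2)<w$, which proves the claim.

  Now consider all partitions $(H_1,H_2,H_3)$ in which $H_1,H_2$ are small and $H_1\cup H_2\supseteq F_1\cup F_2$.
  Choose one of minimum width; this width is less than $w$.
  If a small set $H'\supseteq H_1$ had $\lambda(H')<\lambda(H_1)$, then $(H',H_2\setminus H',H_3\setminus H')$ would have smaller width by~\eqref{EquationWidthLambda}.
  So $H_1$ is decomposable by the claim.
  The same holds for $H_2$, and hence for $H_1\cup H_2$.
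\end{proof}

\begin{lemma}
  \label{LemmaClosure}
  Let $Y\subseteq\Q^D$ be a subspace of codimension less than $w$.
  Let $F(Y)$ be the union of the supports of all $c\in\Q^k$ that have small support and satisfy $M(c)Y=0$.
  Then $F(Y)$ is small.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemmaClosure}]
  Let $c,c'$ be two such vectors.
  It suffices to show that the union of their supports is small.
  Indeed, a generic linear combination of $c$ and $c'$ is then again such a vector, its support is this union, and we can repeat the argument.

  Let $F_1$ be the support of $c$, let $F_2$ be the support of $c'$ minus $F_1$, and let $F_3$ be the rest.
  We identify $\ker A_F$ with the set of vectors in $\ker A$ that are supported on $F$.
  The space $BY\subseteq\ker A$ has dimension at least $D-w+1$.
  The map $z\mapsto\diag(c)z$ sends it into $\ker A_{F_1}$, and the kernel of this map consists of vectors that vanish on $F_1$.
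  The map $z\mapsto\diag(c')z$ sends this kernel into $\ker A_{F_2}$, and the vectors that it annihilates lie in $\ker A_{F_3}$.
  Thus $\sum_j\dim\ker A_{F_j}\geq D-w+1$.
  By~\eqref{EquationWidth} the partition has width less than $w$, and Lemma~\ref{LemmaUnion} applies.
\end{proof}

\paragraph{Valid inequalities and a test function.}
Let $\T:=\R/\Z$, and let $\|y\|_\T$ be the distance from $y$ to the nearest integer.
All integrals over tori refer to the uniform probability measure.
The characters of $\T^{t\times D}$ are $\chi_W(\xi):=\exp(2\pi\mathrm{i}\langle W,\xi\rangle)$ for $W\in\Z^{t\times D}$.
For a trigonometric polynomial $\Phi=\sum_W\hat\Phi(W)\chi_W$ and a set $\cW$ of matrices we put
\begin{gather*}
  \Phi[\cW]:=\sum_{W\in\cW}\hat\Phi(W)\chi_W.
\end{gather*}
If $\cW\subseteq\Q^{t\times D}$ is a subspace, let $T_\cW$ be the image of its real orthogonal complement in $\T^{t\times D}$.
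This is a subtorus, and $\chi_W$ is trivial on it if and only if $W\in\cW$.
Hence, for integral $W$,
\begin{gather}
  \label{EquationAveraging}
  \Phi[W+\cW](\xi)=\int_{T_\cW}\Phi(\xi+\xi')\overline{\chi_W(\xi')}\,d\xi'.
\end{gather}
In particular, $\Phi[\cW]$ is an average of translates of $\Phi$.
So this operation preserves pointwise inequalities, and it does not change the integral against a $T_\cW$-invariant function.
For subspaces $\Theta\subseteq\Q^t$ and $Y\subseteq\Q^D$ we define
\begin{gather*}
  \cW(\Theta,Y):=\{W\mid\theta^\top Wv=0\text{ for all }\theta\in\Theta,\ v\in Y\}
  \quad\text{and}\quad
  \cW(Y):=\{W\mid WY=0\}.
\end{gather*}
We will have $t=Ld$ for some $L$.
We then cut matrices and vectors with $t$ rows into $L$ blocks of $d$ rows, written $\xi^{(1)},\dotsc,\xi^{(L)}$, and we put
\begin{gather*}
  y_i(\xi):=\big(\langle M_i,\xi^{(j)}\rangle\big)_{j\in[L]}\in\T^L\qquad\text{for }i\in[k].
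\end{gather*}
These vectors always satisfy $\sum_iy_i(\xi)=0$.

\begin{lemma}
  \label{LemmaTest}
  There are $L\in\N$, continuous functions $f_1,\dotsc,f_k:\T^L\to[0,\frac12]$ and a real trigonometric polynomial $\Phi$ on $\T^{t\times D}$, where $t=Ld$, with the following properties.
  \begin{enumerate}
    \item[(a)] If $y_1,\dotsc,y_k\in\T^L$ sum to zero, then $\sum_if_i(y_i)\geq\frac18$.
    \item[(b)] The function $S(\xi):=\sum_if_i(y_i(\xi))-\frac18$ satisfies $\int S\Phi\leq-\frac1{16}$. Moreover, $\int\Phi\leq2$.
    \item[(c)] $\Phi[\cW(\Theta,Y)]\geq0$ holds for all subspaces $\Theta$ and $Y$ of codimension less than $w$.
  \end{enumerate}
\end{lemma}

The test function will pretend that the vectors $y_i$ have a nonzero sum.
This follows the lower bounds for Tseitin systems~\cite{Grigoriev,AtseriasBD}, and it gives~(c) for $\Theta=\Q^t$.
To handle all $\Theta$, we measure distances modulo a code of large dual distance.
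This device comes from the work of Khot and Naor~\cite{KhotN} on metric embeddings.

\begin{proof}[Proof of Lemma~\ref{LemmaTest}]
  We proceed in five steps.

  \medskip
  \noindent
  \textbf{Step 1}: \emph{Parameters.}
  Choose a trigonometric polynomial $\kappa$ on $\T^{d\times D}$ that is a strictly positive probability density and satisfies
  \begin{gather}
    \label{EquationNoise}
    \int\|\langle M_i,\xi\rangle\|_\T\,\kappa(\xi)\,d\xi\leq\frac1{32k}\qquad\text{for all }i\in[k].
  \end{gather}
  A Fej\'er kernel of high degree, mixed with a little of the uniform density, will do.
  Let $\kappa_0>0$ and $\kappa_1$ be the minimum and the maximum of $\kappa$, and let all entries of its frequencies lie in $[-K,K]$.
  Put $\tau:=1/(k2^{k+4})$, and choose $\Delta\in\N$ so large that
  \begin{gather}
    \label{EquationZeta}
    \zeta:=(2K+1)^{wD}(1-\kappa_0/\kappa_1)^\Delta\quad\text{satisfies}\quad\zeta(2^k+\tau)\leq\tau.
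  \end{gather}
  None of these choices depends on $L$.

  \medskip
  \noindent
  \textbf{Step 2}: \emph{The functions $f_i$.}
  For $y\in\T^L$ let
  \begin{gather*}
    h(y):=\min_p\frac1L\sum_{j=1}^L\|y_j-p(j)\|_\T,
  \end{gather*}
  where $p$ ranges over the real polynomials of degree less than $\Delta$.
  The function $h$ is continuous, even and subadditive, with values in $[0,\frac12]$.

  For large $L$ there is a point $\beta\in\T^L$ with $h(\beta)\geq\frac18$.
  To see this, note that the coefficients of $p$ matter only modulo $1$.
  Rounding them to multiples of $1/(16\Delta L^\Delta)$ changes each $p(j)$ by at most $\frac1{16}$ and leaves $(16\Delta L^\Delta)^\Delta$ polynomials.
  For a fixed polynomial and a uniformly random $\beta$, the average of the $\|\beta_j-p(j)\|_\T$ has expectation $\frac14$.
  By Hoeffding's inequality, it is below $\frac3{16}$ with probability at most $e^{-L/32}$.
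  A union bound now gives $\beta$.
  We fix such $L$ and $\beta$.

  By Lemma~\ref{LemmaClosure} there is an index $i_0\notin F(\Q^D)$.
  Put $\beta^{i_0}:=\beta$ and $\beta^i:=0$ for $i\neq i_0$, and define $f_i(y):=h(y-\beta^i)$.
  If $\sum_iy_i=0$, then $\sum_if_i(y_i)\geq h(-\beta)\geq\frac18$.
  This proves~(a).

  \medskip
  \noindent
  \textbf{Step 3}: \emph{The function $\Phi$.}
  For $F\in\cF$ and $j\in[L]$ consider the system
  \begin{gather*}
    \langle M_i,\xi\rangle=\beta^i_j\qquad\text{for all }i\in F
  \end{gather*}
  in the unknown $\xi\in\T^{d\times D}$.
  It is solvable, because every $c$ that is supported on $F$ and has $M(c)=0$ satisfies $c_{i_0}=0$.
  Its solutions form a coset of a closed subgroup, and we let $\nu_{F,j}$ be the uniform measure on this coset.
  If $W=M(c)$ for an integral $c$ supported on $F$, then the Fourier coefficient of $\nu_{F,j}$ at $W$ is $\exp(-2\pi\mathrm{i}\sum_ic_i\beta^i_j)$.
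  All other coefficients vanish.

  The convolution $\psi_{F,j}:=\kappa*\nu_{F,j}$ is a probability density with values in $[\kappa_0,\kappa_1]$, and the entries of its frequencies lie in $[-K,K]$.
  We define
  \begin{gather*}
    \Psi^0_F(\xi):=\prod_{j=1}^L\psi_{F,j}(\xi^{(j)}),\qquad
    \cR:=\Big\{W\Bigm|\sum_{j=1}^Lj^sW^{(j)}=0\text{ for }0\leq s<\Delta\Big\},\qquad
    \Psi_F:=\Psi^0_F[\cR].
  \end{gather*}
  Each $\Psi_F$ is a probability density on $\T^{t\times D}$.
  Finally, let
  \begin{gather*}
    \Psi:=\sum_{H\in\cF}\sum_{F\subseteq H}(-1)^{|H\setminus F|}\Psi_F
    \qquad\text{and}\qquad
    \Phi:=\Psi+\tau\sum_{F\in\cF}\Psi_F.
  \end{gather*}
  Collecting terms, we have $\Psi=\sum_{F\in\cF}m_F\Psi_F$ with $|m_F|\leq2^k$.

  Let $Y$ have codimension less than $w$.
  If $M(c)Y=0$ and $c$ is supported on a small set $F$, then $c$ is supported on $F\cap F(Y)$.
  Hence $\nu_{F,j}$ and $\nu_{F\cap F(Y),j}$ have the same Fourier coefficients at all $W$ with $WY=0$.
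  It follows that $\Psi_F[\cW(Y)]$ depends only on $F\cap F(Y)$.
  After restriction to $\cW(Y)$, the inner sum in the definition of $\Psi$ therefore cancels unless $H\subseteq F(Y)$.
  All subsets of $F(Y)$ are small by Lemma~\ref{LemmaClosure}, so M\"obius inversion gives
  \begin{gather}
    \label{EquationLocal}
    \Psi[\cW(Y)]=\Psi_{F(Y)}[\cW(Y)]\geq0.
  \end{gather}

  \medskip
  \noindent
  \textbf{Step 4}: \emph{Proof of (b).}
  Taking constant terms in~\eqref{EquationLocal} shows $\int\Psi=1$, so $\int\Phi\leq1+2^k\tau\leq2$.

  Fix $i\in[k]$ and let $Y:=\{v\mid B_iv=0\}$, which has codimension at most $1<w$.
  Since $M_iY=0$, we have $i\in F(Y)$, and the function $f_i\circ y_i$ is $T_{\cW(Y)}$-invariant.
  It is also $T_\cR$-invariant, since the blocks of an element of $T_\cR$ are the values at $j=1,\dotsc,L$ of a matrix polynomial of degree less than $\Delta$.
  Using~\eqref{EquationLocal}, then $p=0$ in the definition of $h$, and then~\eqref{EquationNoise}, we obtain
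  \begin{gather*}
    \int(f_i\circ y_i)\Psi=\int(f_i\circ y_i)\Psi_{F(Y)}=\int(f_i\circ y_i)\Psi^0_{F(Y)}\leq\frac1{32k}.
  \end{gather*}
  Since $S\leq k/2$, this yields $\int S\Phi\leq\frac1{32}-\frac18+\tau2^k\frac k2=-\frac1{16}$.

  \medskip
  \noindent
  \textbf{Step 5}: \emph{Proof of (c).}
  Let $\Theta$ and $Y$ have codimension less than $w$.
  We claim that every $F\in\cF$ satisfies
  \begin{gather}
    \label{EquationRows}
    \big|\Psi_F[\cW(\Theta,Y)]-\Psi_F[\cW(Y)]\big|\leq\zeta\,\Psi_F[\cW(Y)].
  \end{gather}
  Group the frequencies of $\Psi_F$ that lie in $\cW(\Theta,Y)$ into cosets modulo $\cW(Y)$.
  Such a frequency $W$ maps $Y$ into $\Theta^\perp$, and the vectors in $\Theta^\perp$ are determined by a fixed set of fewer than $w$ coordinates.
  So the coset of $W$ is determined by the corresponding rows of $W$, and at most $(2K+1)^{wD}$ cosets occur.

  Let $W$ be one of these frequencies with $WY\neq0$.
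  We have $W\in\cR$, and any $\Delta$ of the vectors $(j^s)_{0\leq s<\Delta}$ are linearly independent.
  Hence $W^{(j)}Y\neq0$ holds for more than $\Delta$ indices $j$.
  Let $\cW_1:=\{W'\in\Q^{d\times D}\mid W'Y=0\}$.
  For such an index, applying~\eqref{EquationAveraging} to the nonnegative function $\psi_{F,j}-\kappa_0$ gives
  \begin{gather*}
    \big|\psi_{F,j}[W^{(j)}+\cW_1]\big|\leq\psi_{F,j}[\cW_1]-\kappa_0\leq(1-\kappa_0/\kappa_1)\,\psi_{F,j}[\cW_1].
  \end{gather*}
  For the other indices we have $W^{(j)}+\cW_1=\cW_1$.
  Multiplying over all $j$, we get
  \begin{gather*}
    \big|\Psi^0_F[W+\cW(Y)]\big|\leq(1-\kappa_0/\kappa_1)^\Delta\,\Psi^0_F[\cW(Y)].
  \end{gather*}
  Averaging over $T_\cR$ turns this into the same inequality for $\Psi_F$.
  Summing over the nonzero cosets proves~\eqref{EquationRows}.

  Finally, \eqref{EquationRows}, \eqref{EquationZeta} and~\eqref{EquationLocal} imply
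  \begin{gather*}
    \Phi[\cW(\Theta,Y)]\geq\Psi[\cW(Y)]+\sum_{F\in\cF}\big(\tau-\zeta(|m_F|+\tau)\big)\Psi_F[\cW(Y)]\geq0.\qedhere
  \end{gather*}
\end{proof}

\paragraph{Large rectangles.}
For a prime $N$ let $\Omega:=\Z_N^t\times\Z_N^{t\times D}$.
For $u=(\theta,\sigma)\in\Omega$ and $v\in\Z_N^D$ we define
\begin{gather*}
  \xi(u,v):=(\sigma+\theta v^\top)/N\in\T^{t\times D}.
\end{gather*}
A \emph{rectangle} is a set $I\times J\subseteq\Omega\times\Z_N^D$.
Its \emph{density} is $|I||J|/(|\Omega|N^D)$, and its \emph{mean} is the average of $\Phi(\xi(u,v))$ over its elements.
The next lemma plays the role of the decompositions of rectangles into juntas in~\cite{GoosLMWZ,KothariMR}.
Unlike those, it loses nothing in the exponent.

\begin{lemma}
  \label{LemmaRectangles}
  Let $\Phi$ be as in Lemma~\ref{LemmaTest}, and let $\varepsilon>0$.
  There is a constant $C$ such that, for all sufficiently large primes $N$, every rectangle of density at least $CN^{-w}$ has mean at least $-\varepsilon$.
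\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemmaRectangles}]
  For a rational subspace $Y$, let $Y_N$ be the reduction modulo $N$ of its set of integer points.
  This is a vector space of the same dimension as $Y$.
  Let $\Theta\subseteq\Q^t$ and $Y\subseteq\Q^D$ have the same codimension $s$.
  A rectangle $I\times J$ has \emph{type} $(\Theta,Y)$ if the vectors $\theta$ occurring in $I$ lie in one coset of $\Theta_N$ and $J$ lies in one coset of $Y_N$.
  We prove the following statement by downward induction on $s$; the lemma is the case $s=0$.
  \begin{quote}
    For every such pair $(\Theta,Y)$ and every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large primes $N$, every rectangle of this type with density at least $CN^{-w-s}$ has mean at least $-\varepsilon$.
  \end{quote}
  Rectangles of this type have density at most $N^{-2s}$, so for $s\geq w$ the statement is vacuous with $C=2$.
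  Let $s<w$ and put $\Gamma:=\sum_W|\hat\Phi(W)|$, so that $|\Phi|\leq\Gamma$.
  We may assume $\varepsilon<\Gamma$, and we put $\eta:=\varepsilon/\Gamma$ and $\gamma:=\eta^2\varepsilon/64$.

  Each frequency $W\notin\cW(\Theta,Y)$ of $\Phi$ defines a bilinear form $\theta^\top Wv$ on $\Theta\times Y$ of some rank $\ell\geq1$.
  Its left and right kernels $\Theta'$ and $Y'$ have codimension $s+\ell$ in $\Q^t$ and $\Q^D$, respectively.
  For large $N$, the form also has rank $\ell$ on $\Theta_N\times Y_N$, with kernels $\Theta'_N$ and $Y'_N$.
  Only finitely many pairs $(\Theta',Y')$ arise in this way.
  Let $C'$ be a constant for which the induction hypothesis holds for all of them, with $\varepsilon/2$ in place of $\varepsilon$.

  Suppose that $I\times J$ has type $(\Theta,Y)$, density at least $4\eta^{-2}C'N^{-w-s}$ and mean $\mu<-\varepsilon$.
  We claim that it has a subrectangle of mean at most $\mu-\gamma$ that contains at least a fraction $\gamma/(2\Gamma)$ of its elements.

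  Since $\Phi[\cW(\Theta,Y)]\geq0$, some frequency $W\notin\cW(\Theta,Y)$ of $\Phi$ satisfies
  \begin{gather*}
    \Big|\sum_{(u,v)\in I\times J}\chi_W(\xi(u,v))\Big|\geq\eta|I||J|.
  \end{gather*}
  Let $\ell$, $\Theta'$ and $Y'$ belong to this $W$.
  Partition $I$ and $J$ into \emph{fibers} according to the cosets of $\Theta'_N$ and $Y'_N$, and sort the fibers by decreasing size.
  Let $I'$ be the shortest initial union of fibers of $I$ with $|I'|\geq\eta|I|/4$, and let $\alpha$ be the size of its last fiber.
  Let $I''$ consist of this fiber and all later ones.
  Define $J'$, $\alpha'$ and $J''$ in the same way.
  Then $|I\setminus I''|<\eta|I|/4$ and $|J\setminus J''|<\eta|J|/4$, so the sum of $\chi_W$ over $I''\times J''$ has absolute value at least $\eta|I||J|/2$.

  We bound this sum from above as in Lindsey's lemma.
  Fix $\theta_0$ and $v_0$ in the two cosets that define the type.
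  Up to factors of absolute value $1$ that depend only on $u$ or only on $v$, the term $\chi_W(\xi(u,v))$ equals $\exp(2\pi\mathrm{i}(\theta-\theta_0)^\top W(v-v_0)/N)$.
  This number depends only on the fibers of $u$ and $v$.
  As a function of the two cosets it forms an $N^\ell\times N^\ell$ Fourier matrix, which has operator norm $N^{\ell/2}$.
  The squared fiber sizes sum to at most $\alpha|I|$ in $I''$ and to at most $\alpha'|J|$ in $J''$.
  Consequently,
  \begin{gather*}
    \tfrac12\eta|I||J|\leq\big(N^\ell\alpha\alpha'|I||J|\big)^{1/2},
    \qquad\text{that is,}\qquad
    \alpha\alpha'\geq\tfrac14\eta^2N^{-\ell}|I||J|.
  \end{gather*}
  Hence the product of any fiber of $I'$ with any fiber of $J'$ is a rectangle of type $(\Theta',Y')$ and of density at least $C'N^{-w-s-\ell}$.
  By the induction hypothesis, all these rectangles have mean at least $-\varepsilon/2$, and so does their disjoint union $I'\times J'$.

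  The rectangle $I'\times J'$ contains at least a fraction $\eta^2/16$ of $I\times J$, and its mean exceeds $\mu$ by at least $\varepsilon/2$.
  The rest of $I\times J$ consists of the rectangles $(I\setminus I')\times J$ and $I'\times(J\setminus J')$.
  One of them therefore contains a fraction $\varphi$ of $I\times J$ and has a mean $\mu'$ with $\varphi(\mu'-\mu)\leq-\gamma$.
  Since $\varphi\leq1$ and $|\mu'-\mu|\leq2\Gamma$, this proves the claim.

  Now let $q:=\lceil\Gamma/\gamma\rceil$ and $C:=4\eta^{-2}C'(2\Gamma/\gamma)^q$.
  If a rectangle of type $(\Theta,Y)$ and density at least $CN^{-w-s}$ had mean less than $-\varepsilon$, we could apply the claim $q$ times.
  This would produce a mean less than $-\Gamma$, which is impossible.
\end{proof}

It remains to combine the lemmas by means of the hyperplane separation bound; see~\cite{Rothvoss}.
We use the following half of Yannakakis' theorem~\cite{Yannakakis}.
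For a polyhedron $Q$, the matrix of the slacks of finitely many valid inequalities at finitely many points of $Q$ is a sum of $\xc(Q)+1$ nonnegative matrices of rank at most one.

\begin{proof}[Proof of Theorem~\ref{TheoremLower}]
  Let $N$ be a prime with $R/(2\|B\|)\leq N\leq R/\|B\|$, and identify $\Z_N$ with $\{0,\dotsc,N-1\}$.
  For every $v\in\Z_N^D$, the vector $z^0+Bv$ is a solution within the variable bounds.

  First let $w(A)=1$.
  Each $x^{(i)}_j$ and each $1-x^{(i)}_j$ is a normalized objective, so $Q$ is bounded.
  Some variable takes at least $N$ values on the above solutions, and the corresponding ordered binary vectors are affinely independent.
  Thus $\xc(Q)\geq\dim Q\geq N-1$.

  Now let $w=w(A)\geq2$ and $\varepsilon:=\frac1{64k}$, and take $f_i$, $S$ and $\Phi$ from Lemma~\ref{LemmaTest}.
  For $u=(\theta,\sigma)\in\Omega$ we define a normalized objective $g^u$ by
  \begin{gather*}
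    g^u_i(z_i):=f_i\bigg(\Big(\frac{\langle M_i,\sigma^{(j)}\rangle+(z_i-z^0_i)A_i^\top\theta^{(j)}}N\Big)_{j\in[L]}\bigg).
  \end{gather*}
  For every integer solution of $Az=b$, the arguments of $f_1,\dotsc,f_k$ sum to zero.
  By Lemma~\ref{LemmaTest}(a), the inequality $g^u(x)\geq\frac18$ is therefore valid for $P^r_{A,b}$, and $g^u(x)\geq\frac18-\varepsilon$ is valid for $Q$.
  At the binarization of $z^0+Bv$, the argument of $f_i$ is $y_i(\xi(u,v))$.
  So the slack of the latter inequality at this point is $S(\xi(u,v))+\varepsilon\in[0,k]$.

  By Lemma~\ref{LemmaTest}(b),
  \begin{gather*}
    \int(S+\varepsilon)(\Phi+\varepsilon)\leq-\tfrac1{16}+\varepsilon\big(2+\tfrac k2+\varepsilon\big)\leq-\tfrac1{32}.
  \end{gather*}
  For uniformly random $(u,v)$, the point $\xi(u,v)$ is uniformly distributed on the grid of mesh $1/N$, and the integrand is continuous.
  Hence, for large $N$,
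  \begin{gather}
    \label{EquationCorrelation}
    \mathbb{E}_{u,v}\big[(S(\xi(u,v))+\varepsilon)(\Phi(\xi(u,v))+\varepsilon)\big]\leq-\tfrac1{64}.
  \end{gather}

  Let $C$ be the constant from Lemma~\ref{LemmaRectangles}, and let $\Gamma\geq\max|\Phi|$.
  Every rectangle satisfies
  \begin{gather*}
    \mathbb{E}_{u,v}\big[\ones_{I\times J}(u,v)\,(\Phi(\xi(u,v))+\varepsilon)\big]\geq-\Gamma CN^{-w}.
  \end{gather*}
  Indeed, the left-hand side is nonnegative if the density is at least $CN^{-w}$, and otherwise the bound is trivial.
  The slack matrix is a sum of $\xc(Q)+1$ nonnegative matrices of rank at most one.
  Each of them has entries in $[0,k]$, so it is $k$ times a convex combination of indicator matrices of rectangles.
  Comparing with~\eqref{EquationCorrelation} gives
  \begin{gather*}
    \xc(Q)+1\geq\frac{N^w}{64k\Gamma C}.
  \end{gather*}
  All constants depend only on $A$, which proves the lower bound.
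  The last assertion of the theorem follows together with Theorem~\ref{TheoremUpper}.
\end{proof}

\section{Congruences}
\label{SectionCongruences}

We now return to constraints of the kind studied in~\cite{ErmelW}, with an arbitrary modulus $m$ in place of $2$.
Let
\begin{gather*}
  P_{A,b \bmod m}:=\conv\{x\in(\Xord{m-1})^k\mid Az(x)\equiv b\pmod m\}.
\end{gather*}

\begin{corollary}
  \label{CorollaryCongruences}
  For fixed $A$ and $m\to\infty$ we have $\xc(P_{A,b \bmod m})=\Theta(m^{w(A)})$, uniformly over all $b$ for which the polytope is nonempty.
\end{corollary}

\begin{proof}
  On the solutions, $Az$ takes at most $(2\|A\|+1)^d$ values.
  So the polytope is the convex hull of a bounded number of binarized hulls.
  The upper bound follows from Theorem~\ref{TheoremUpper} and Balas' formulation for the convex hull of a union~\cite{Balas}.

  For the lower bound let $R:=\lfloor(m-1)/(\|A\|+2)\rfloor$.
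  Since $\conv\Xord{m-1}$ is a simplex, a cyclic shift of the values of a variable is induced by an affine bijection.
  We may thus assume that $z^0:=R\cdot\ones$ is a solution.
  Consider the face on which $z_i\leq2R$ holds for all $i$.
  There, each entry of $A(z-z^0)$ has absolute value less than $m$, so the congruences are equations.
  The face is therefore isomorphic to $P^{2R\cdot\ones}_{A,Az^0}$, and Theorem~\ref{TheoremLower} applies.
\end{proof}

The lower bound carries over to all larger ranges, because $P_{A,b \bmod m}$ is then a face of the corresponding hull.

\section{Generic Systems and Networks}
\label{SectionApplications}

We first evaluate $w(A)$ for matrices in general position.
The formula is known from maximum distance separable codes~\cite{KashyapT}, and we give its short proof.

\begin{corollary}
  \label{CorollaryGeneric}
  Let $1\leq d<k$, and let all $d\times d$ minors of $A$ be nonzero.
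  Then the exponent in Theorem~\ref{TheoremLower} and Corollary~\ref{CorollaryCongruences} is $w(A)=\min(k-d,d+1)$.
\end{corollary}

\begin{proof}
  Here $\rk A_F=\min(|F|,d)$.
  Every partition has width at most $k-d$, and splitting off one index at a time gives widths of at most $d+1$.
  Conversely, in any recursive splitting take a minimal set $F$ with $|F|>d$.
  Both of its parts have at most $d$ elements, so its split has width $|F|+\min(k-|F|,d)-d=\min(k-d,|F|)\geq\min(k-d,d+1)$.
\end{proof}

Thus every positive integer occurs as an exponent.
For the single constraint $z_1+\dotsb+z_k\equiv0\pmod m$ with fixed $k\geq3$ we obtain $\Theta(m^2)$.
The flow network of~\cite{ErmelW} extends to this constraint by taking $m$ nodes per layer and $m$ arcs out of each node, and its dependence on $m$ is therefore optimal.
Up to an affine bijection, the same polytope describes a check node in linear programming decoding of nonbinary codes~\cite{FlanaganSBG,RosnesH}.

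\paragraph{Tensions and flows.}
Let $G$ be an orientation of a connected simple graph that contains a cycle.
Let the rows of $A$ be the signed incidence vectors of the fundamental cycles of a spanning tree.
The solutions of $Az\equiv0\pmod m$ are the \emph{periodic tensions} of $G$, i.e., the vectors of differences modulo $m$ of node potentials.
They underlie periodic event scheduling with period $m$~\cite{SerafiniU}.
The dual of the column matroid of $A$ is the cycle matroid of $G$.
Hlin\v{e}n\'y and Whittle~\cite{HlinenyW} proved that its tree-width equals the tree-width $\tw(G)$ of the underlying graph.
Corollary~\ref{CorollaryCongruences} now gives the following result.

\begin{corollary}
  For every fixed $G$ as above, the convex hull of the binarized periodic tensions with period $m$ has extension complexity $\Theta(m^{\tw(G)})$.
\end{corollary}

In the same way, for the flow conservation constraints of a bridgeless plane digraph, the exponent is the tree-width of the dual graph.
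In both cases the matrix is totally unimodular.
Before binarization, the $2k$ variable bounds and the equations $Az=b$ thus describe the integer hull, however large the exponent is.

\section{Strength of Local Relaxations}
\label{SectionStrength}

In practice one does not convexify a whole system.
One adds the convex hulls of single constraints or of small subsystems, as was done with the parity constraints in~\cite{ErmelW}.
Theorem~\ref{TheoremLower} shows that such relaxations leave a gap that does not shrink as the ranges grow.

\begin{corollary}
  Let $A^1,\dotsc,A^q$ be fixed integer matrices whose rows lie in the row space of $A$, and suppose that $w(A^j)<w(A)$ for all $j$.
  Let $r=2R\cdot\ones$ and $z^0=R\cdot\ones$.
  For all large $R$, the intersection of the polytopes $P^r_{A^j,A^jz^0}$ is a relaxation of $P^r_{A,Az^0}$ whose error exceeds $\frac1{64k}$.
\end{corollary}

\begin{proof}
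  By Theorem~\ref{TheoremUpper} the intersection has extension complexity $O(R^{w(A)-1})$.
  For large $R$, Theorem~\ref{TheoremLower} excludes an error of at most $\frac1{64k}$.
\end{proof}

A matrix with one row has $w\leq2$.
So the corollary applies to convexification row by row whenever $w(A)\geq3$.

The obstruction lies in the linear formulation and not in the optimization problem.
For one equation, a normalized objective can be minimized up to any fixed additive error with $O(R\log R)$ arithmetic operations, by rounding the $g_i$ and multiplying $k$ polynomials.
A linear program with error $\frac1{64k}$ needs $\Omega(R^2)$ inequalities as soon as three coefficients are nonzero.

Our constants depend on $A$ and are far from optimal.
In particular, for one congruence we have not determined whether the size $O(km^2)$ of the flow network is also optimal as a function of $k$.
We also leave open whether semidefinite formulations can have a smaller exponent.

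\end{document}
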